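\documentclass[12pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{re}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oV}{\overline{V}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the asymptotics of conditional tail moments for convolution-equivalent losses under FGM dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Cheng (2025) found the asymptotic moments of one loss given that two portfolios both suffer large aggregate losses. In their model the loss pairs are independent and identically distributed, with a Farlie--Gumbel--Morgenstern (FGM) copula and with marginals that are either light-tailed and convolution-equivalent or regularly varying. We give one short proof for both cases. It uses the boundedness of the copula density and the exchangeability of the losses, and it never computes the asymptotics of the conditioning probability. The proof covers all convolution-equivalent marginals for which the relevant moment is finite, and needs no condition on the left tail. The light-tailed formulas were also stated for subexponential losses; we show that they then hold exactly when the loss in question has a rapidly varying tail.
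\end{abstract}

\noindent\textbf{Keywords}: Conditional tail moment, Convolution equivalence, Exchangeability, FGM copula, Single big jump.

\noindent\textbf{Mathematics Subject Classification (2020)} Primary 62P05 $\cdot$ Secondary 91G70

\section{Introduction}

Fix $n\geq 2$. Let $X_1,\dots,X_n$ be the real-valued net losses in an investment portfolio, and let $Y_1,\dots,Y_n$ be those in a portfolio that hedges it. The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with marginal distributions $F$ and $G$ and a Farlie--Gumbel--Morgenstern (FGM) copula. Put $S_n=\sum_{i=1}^nX_i$ and $T_n=\sum_{i=1}^nY_i$. To measure the part played by the $k$th asset when both portfolios fail, Chen et al.\ (2025) introduced
\begin{align}
\rho_k(x,y;\beta,\zeta)&=E\big(X_k^{\beta}\,\big|\,X_k>\zeta x,\ S_n>x,\ T_n>y\big),\qquad 0<\zeta\leq 1,\label{rho}\\
\rho_k(x,y;\beta,0)&=E\big(X_k^{\beta}\,\big|\,S_n>x,\ T_n>y\big).\label{rho0}
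\end{align}
As in their proofs, $\zeta=0$ means that no condition is placed on $X_k$; see Remark \ref{re:zero}.

These quantities extend the marginal expected shortfall of Acharya et al.\ (2017) and the joint expected shortfall of Ji et al.\ (2021). For a single portfolio, Tang and Yuan (2014) studied first moments of heavy-tailed losses given a large sum. Li (2023) treated moments of higher order, and Wang and Li (2024) treated convolution-equivalent and Gamma-like losses. For two portfolios, Theorems 2.1 and 2.2 of Chen et al.\ (2025) make the following statements as $x\wedge y\to\infty$. The distribution classes are recalled in Section 2.
\begin{itemize}
\item[(A)] Let $F,G\in\mathscr{S}(\gamma)$, $\gamma\geq0$. Then $\rho_k\sim x^\beta$ for $0<\zeta<1$ and $\beta>0$, and $\rho_k\sim x^\beta/n$ for $\zeta=0$ and $\beta\in\mathbb{N}_+$.
\item[(B)] Let $F,G\in\mathscr{R}_{-\alpha}$ and $0<\beta<\alpha<\infty$. Then $\rho_k\sim\frac{\alpha}{\alpha-\beta}x^\beta$ for $0<\zeta\leq1$. If $\beta\in\mathbb{N}_+$ and $F(-x)=O(\oF(x))$, then $\rho_k\sim\frac{\alpha}{\alpha-\beta}x^\beta/n$ for $\zeta=0$.
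\end{itemize}
Statement (A) needs a correction at $\gamma=0$, since $\mathscr{R}_{-\alpha}\subset\mathscr{S}(0)$ and (B) gives different constants. Its authors present it as the light-tailed case, and their proof uses $\gamma>0$. We prove (A) for all $\gamma>0$, and (B) without the condition on the left tail. For $\gamma=0$ we prove that (A) holds if and only if $\oF$ is rapidly varying.

The only earlier proof that we know is the original one. It writes the FGM law as a signed sum of four product laws and expands $P(S_n>x,T_n>y)$ into a multinomial sum. It finds the exact asymptotics of each term by convolution lemmas, and checks that the resulting constant is not zero. It then repeats the expansion with the extra condition $X_k>ux$. The factor $1/n$ emerges when the two constants are compared.

Neither constant is needed. Because the FGM density is at most $2$, the law of $(X_1,\dots,X_n)$ given $\{S_n>x,T_n>y\}$ is at most a constant times its law given $\{S_n>x\}$. Hence exactly one $X_i$ is large with high probability, and by symmetry each index has chance $1/n$. The moments follow by integrating tails, as in Chen et al.\ (2025). The argument leads to a single formula, in terms of $E(X^\beta\mid X>x)$, that contains both the light-tailed and the regularly varying case.

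The ingredients are familiar. That two summands are rarely both large is the principle of a single big jump. For convolution-equivalent laws it appears in Lemma 3.1 of Li and Tang (2015), which the original proof quotes. For non-negative summands, the uniform version used below follows from Propositions 3 and 5 of Beck et al.\ (2015); see also Armend\'ariz and Loulakis (2011) for the conditional law of subexponential summands. We include a proof of what we use. Domination by a product law and the use of exchangeability are also standard devices. Our contribution is to show that they replace the exact bivariate computations.

\section{Preliminaries and main results}

Limits are taken as $x\to\infty$ unless another variable is named, and relations that involve $y$ are uniform in $y\in\mathbb{R}$. In particular, they hold as $x\wedge y\to\infty$. The notation $f\sim g$ means $f/g\to1$. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a^{\pm}=(\pm a)\vee0$, and $V^{*j}$ for the $j$th convolution power of a distribution $V$.

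\subsection{Distribution classes}

Let $V$ be a distribution on $\mathbb{R}$ whose tail $\oV=1-V$ is everywhere positive. For $0<\alpha\leq\infty$, we write $V\in\mathscr{R}_{-\alpha}$ if $\oV(ux)/\oV(x)\to u^{-\alpha}$ for all $u>1$, where $u^{-\infty}=0$. The tail is called regularly varying if $\alpha<\infty$ and rapidly varying if $\alpha=\infty$. For $\gamma\geq0$, the convolution-equivalent class $\mathscr{S}(\gamma)$ is defined by
\begin{equation}\label{SG}
\frac{\oV(x-t)}{\oV(x)}\to e^{\gamma t}\quad(t\in\mathbb{R}),\qquad
\frac{\overline{V^{*2}}(x)}{\oV(x)}\to 2\int_{\mathbb{R}}e^{\gamma t}\,V(\dd t)<\infty .
\end{equation}
Asking only that the second limit exist and be finite gives the same class; see Pakes (2004) and Foss and Korshunov (2007). The members of $\mathscr{S}(0)$ are the subexponential distributions. We use two textbook inclusions (Embrechts et al., 1997):
\begin{equation}\label{incl}
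\mathscr{S}(\gamma)\subset\mathscr{R}_{-\infty}\quad(\gamma>0),\qquad
\mathscr{R}_{-\alpha}\subset\mathscr{S}(0)\quad(0<\alpha<\infty).
\end{equation}

Every $\mathscr{S}(\gamma)$ lies in the class $\mathscr{OS}$ of Kl\"uppelberg (1990), which consists of those $V$ with $K=\sup_{z\in\mathbb{R}}\overline{V^{*2}}(z)/\oV(z)<\infty$. Convolving the inequality $\overline{V^{*2}}\leq K\oV$ repeatedly with $V$ gives
\begin{equation}\label{OS}
\overline{V^{*j}}(z)\leq K^{j-1}\oV(z),\qquad z\in\mathbb{R},\ j\geq1.
\end{equation}

\subsection{The FGM distribution}

The pair $(X,Y)$ has an FGM distribution with parameter $\theta\in[-1,1]$ if $P(X\leq s,Y\leq t)=F(s)G(t)(1+\theta\oF(s)\oG(t))$ for all real $s$ and $t$. Equivalently,
\begin{equation}\label{FGM}
P(X>s,Y>t)=\oF(s)\oG(t)\big(1+\theta F(s)G(t)\big).
\end{equation}
This law is the image, under the quantile functions of $F$ and $G$, of the law on $(0,1)^2$ with density $1+\theta(1-2u)(1-2v)\leq2$. Therefore, whether or not the marginals have atoms,
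\begin{equation}\label{dom}
P\big((X,Y)\in\cdot\,\big)\leq 2\,(F\otimes G)(\cdot).
\end{equation}

\subsection{Main results}

The first theorem compares $\rho_k$ with the tail moment of a single loss. For $x>0$, this is
\begin{equation}\label{m}
m(x)=E(X^\beta\mid X>x)=\int_0^\infty\beta s^{\beta-1}\frac{\oF(s\vee x)}{\oF(x)}\,\dd s
=x^\beta+\int_x^\infty\beta s^{\beta-1}\frac{\oF(s)}{\oF(x)}\,\dd s .
\end{equation}

\begin{thm}\label{thm1}
Let $n\geq2$ and $1\leq k\leq n$. Let $(X_i,Y_i)$, $1\leq i\leq n$, be independent copies of a pair satisfying \eqref{FGM} with $\theta\in[-1,1]$. Suppose that $F\in\mathscr{S}(\gamma)$ for some $\gamma\geq0$ and that $G\in\mathscr{OS}$. Let $\beta>0$ satisfy $E(X^+)^\beta<\infty$.
\begin{itemize}
\item If $0<\zeta<1$, or if $\zeta=1$ and $\gamma=0$, then
\begin{equation}\label{res1}
\rho_k(x,y;\beta,\zeta)\sim m(x).
\end{equation}
\item If $\beta\in\mathbb{N}_+$, or if $X\geq0$, then
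\begin{equation}\label{res2}
\rho_k(x,y;\beta,0)\sim\frac{m(x)}{n}.
\end{equation}
\end{itemize}
\end{thm}

Evaluating $m(x)$ gives the formulas of Chen et al.\ (2025).

\begin{thm}\label{thm2}
Consider $n\geq2$ independent copies of an FGM pair with $\theta\in[-1,1]$ and $G\in\mathscr{OS}$. Let $1\leq k\leq n$ and $\beta>0$. In the statements about $\rho_k(x,y;\beta,0)$, assume that $\beta\in\mathbb{N}_+$ or $X\geq0$.
\begin{itemize}
\item[(i)] If $F\in\mathscr{S}(\gamma)$ with $\gamma>0$, then
\begin{equation}\label{light}
\rho_k(x,y;\beta,\zeta)\sim x^\beta\quad(0<\zeta<1),\qquad \rho_k(x,y;\beta,0)\sim\frac{x^\beta}{n}.
\end{equation}
\item[(ii)] If $F\in\mathscr{S}(0)$, then each relation in \eqref{light} holds if and only if $F\in\mathscr{R}_{-\infty}$.
\item[(iii)] If $F\in\mathscr{R}_{-\alpha}$ with $\beta<\alpha<\infty$, then
\[
\rho_k(x,y;\beta,\zeta)\sim\frac{\alpha}{\alpha-\beta}\,x^\beta\quad(0<\zeta\leq1),\qquad
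\rho_k(x,y;\beta,0)\sim\frac{\alpha}{\alpha-\beta}\,\frac{x^\beta}{n}.
\]
\end{itemize}
\end{thm}

\begin{re}
The hypotheses on $G$ in (A) and (B) both imply $G\in\mathscr{OS}$. Here the two marginals need not share a parameter, and $y$ need not tend to infinity.
\end{re}

\section{Proofs of the main results}

Write
\[
A=\{S_n>x,\ T_n>y\},\qquad Q=P(\,\cdot\mid A),\qquad R=X_2+\dots+X_n,
\]
and let $E_Q$ denote expectation under $Q$. Permuting the pairs does not change $A$, so $X_1,\dots,X_n$ are exchangeable under $Q$, and we may take $k=1$. The letter $C$ denotes a positive constant that depends only on $F$, $G$ and $n$ and may change from line to line. In Lemmas \ref{lem1}--\ref{lem3} we assume $F\in\mathscr{S}(\gamma)$ and $G\in\mathscr{OS}$.

\subsection{Some lemmas}

The first lemma removes the second portfolio from all upper bounds.

\begin{lemma}\label{lem1}
For all real $x,y$ and every event $B\in\sigma(X_1,\dots,X_n)$,
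\begin{equation}\label{two}
P(B,\ T_n>y)\leq C\,P(B)\,\oG(y),\qquad \oF(x)\oG(y)\leq C\,P(A).
\end{equation}
Consequently,
\begin{equation}\label{comp}
Q(B)\leq C\,\frac{P(B,\ S_n>x)}{\oF(x)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dom}, $P(B,T_n>y)\leq2^nP(B)P(T_n>y)$, and \eqref{OS} gives the first bound. For the second, independence of the pairs gives
\[
P(A)\geq P(X>x,Y>0)\,P(X>0,Y>y)\,P(X>0,Y>0)^{n-2}.
\]
In \eqref{FGM} we have $1+\theta F(s)G(t)\geq\oF(s)\vee\oG(t)$. Hence the three probabilities on the right are at least $\oF(x)\oG(0)^2$, $\oF(0)^2\oG(y)$ and $\oF(0)^2\oG(0)$, respectively. Finally, \eqref{comp} is \eqref{two} applied to $B\cap\{S_n>x\}$.
\end{proof}

The next lemma obtains the factor $1/n$ by counting the large losses.

\begin{lemma}\label{lem2}
We have $nQ(X_1>ux)\to1$ for $0<u<1$. If $\gamma=0$, this also holds for $u=1$.
\end{lemma}

\begin{proof}
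We first show that
\begin{equation}\label{delta}
\delta(c):=\sup_{z\in\mathbb{R}}\frac{P(X_1\wedge X_2>c,\ X_1+X_2>z)}{\oF(z)}\to0\qquad\text{as }c\to\infty.
\end{equation}
For $z>2c$ the ratio equals
\[
\frac{\overline{F^{*2}}(z)}{\oF(z)}-2\int_{(-\infty,c]}\frac{\oF(z-t)}{\oF(z)}\,F(\dd t).
\]
The integrand is at most $\oF(z-c)/\oF(z)$. By \eqref{SG} and bounded convergence, the ratio thus tends to $2\int_{(c,\infty)}e^{\gamma t}F(\dd t)$ as $z\to\infty$. Given $\varepsilon>0$, we can therefore choose $c_0$ and $z_0$ so that it is below $\varepsilon$ for $z\geq z_0$ and $c=c_0$. By monotonicity, the same holds for all $c\geq c_0$. For $z<z_0$ the ratio is at most $\oF(c)/\oF(z_0)$. This proves \eqref{delta}.

Let $D$ be the event that at least two of the $X_i$ exceed $c$. Use \eqref{comp} and a union bound, condition on $X_3,\dots,X_n$, and apply \eqref{OS}. This gives
\[
Q(D)\leq C\,\frac{P(X_1\wedge X_2>c,\ S_n>x)}{\oF(x)}
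\leq C\delta(c)\,\frac{\overline{F^{*(n-1)}}(x)}{\oF(x)}\leq C\delta(c).
\]
Now let $0<c\leq s\leq x-nc$, and let $N$ be the number of $i$ with $X_i>s$. On $A\setminus D$, all the $X_i$ but the largest are at most $c$. The largest then exceeds $x-nc$, so $N=1$. By exchangeability,
\begin{equation}\label{count}
|nQ(X_1>s)-1|=|E_Q(N-1)|\leq nQ(D)\leq C\delta(c).
\end{equation}
For $0<u<1$, take $s=ux$, let $x\to\infty$, and then let $c\to\infty$. For $u=1$ and $\gamma=0$, do the same with $s=x-nc$, noting that by \eqref{comp} and \eqref{SG},
\[
Q(x-nc<X_1\leq x)\leq C\,\frac{\oF(x-nc)-\oF(x)}{\oF(x)}\to0.\qedhere
\]
\end{proof}

For subexponential losses we also need the tail of $X_1$ beyond $x$. Once $X_1$ exceeds $x$, its size has almost no effect on the chance of $A$.

\begin{lemma}\label{lem3}
If $\gamma=0$, then $nQ(X_1>s)\sim\oF(s)/\oF(x)$ uniformly for $s\geq x$.
\end{lemma}

\begin{proof}
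Let $s\geq x$. By \eqref{FGM}, for every real $t$,
\[
|P(Y>t\mid X>s)-P(Y>t\mid X>x)|\leq\oF(x)\oG(t).
\]
Put $t=y-Y_2-\dots-Y_n$ and take expectations. By \eqref{OS},
\begin{equation}\label{forget}
|P(T_n>y\mid X_1>s)-P(T_n>y\mid X_1>x)|\leq\oF(x)P(T_n>y)=o(\oG(y)).
\end{equation}
Next, \eqref{two} with $B=\{X_1>s,\ S_n\leq s\}$ gives
\begin{equation}\label{drop}
0\leq P(T_n>y\mid X_1>s)-P(A\mid X_1>s)\leq C\,\oG(y)\,E\bigg(1-\frac{\oF(s-R)}{\oF(s)}\bigg)^{+}.
\end{equation}
The expectation tends to $0$ as $s\to\infty$, by \eqref{SG} and bounded convergence. Combining \eqref{forget} with \eqref{drop} at $s$ and at $x$, we obtain, uniformly for $s\geq x$,
\[
P(A\mid X_1>s)=P(A\mid X_1>x)+o(\oG(y)).
\]
Multiply by $\oF(x)/P(A)$, which is at most $C/\oG(y)$ by \eqref{two}. The result is
\[
\frac{\oF(x)}{\oF(s)}\,Q(X_1>s)=Q(X_1>x)+o(1),
\]
and the right side tends to $1/n$ by Lemma \ref{lem2}.
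\end{proof}

The last lemma is Karamata's classical theorem, with its version for rapid variation. We recall the proof.

\begin{lemma}\label{lem4}
If $F\in\mathscr{R}_{-\alpha}$ and $0<\beta<\alpha\leq\infty$, then $E(X^+)^\beta<\infty$ and $m(x)/x^\beta\to\alpha/(\alpha-\beta)$, where the limit is read as $1$ if $\alpha=\infty$.
\end{lemma}

\begin{proof}
Choose $p\in(\beta,\alpha)$. For all large $x$ we have $\oF(2x)\leq2^{-p}\oF(x)$, and iteration gives $\oF(ux)/\oF(x)\leq(u/2)^{-p}$ for $u\geq1$. Now apply dominated convergence to
\[
\frac{m(x)}{x^\beta}=1+\int_1^\infty\beta u^{\beta-1}\frac{\oF(ux)}{\oF(x)}\,\dd u.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\subsubsection*{$\bullet$ Proof of (\ref{res1})}

Let $0\leq\zeta<1$, or let $\zeta=1$ and $\gamma=0$. Integrating the tail gives
\begin{align*}
nE_Q\big[(X_1^+)^\beta\mathbf{1}(X_1>\zeta x)\big]
&=x^\beta\int_0^1\beta u^{\beta-1}\,nQ\big(X_1>(u\vee\zeta)x\big)\,\dd u\\
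&\quad+\int_x^\infty\beta s^{\beta-1}\,nQ(X_1>s)\,\dd s .
\end{align*}
The first term is $x^\beta+o(x^\beta)$, by Lemma \ref{lem2} and bounded convergence. We claim that the second is $m(x)-x^\beta+o(m(x))$. For $\gamma=0$ this follows from Lemma \ref{lem3} and \eqref{m}. For $\gamma>0$, \eqref{comp} and \eqref{m} place the term between $0$ and $C(m(x)-x^\beta)$, and $m(x)-x^\beta=o(x^\beta)$ by \eqref{incl} and Lemma \ref{lem4}. Since $m(x)\geq x^\beta$, the claim follows, and
\begin{equation}\label{pos}
E_Q\big[(X_1^+)^\beta\mathbf{1}(X_1>\zeta x)\big]\sim\frac{m(x)}{n}.
\end{equation}
For $\zeta>0$, dividing by $Q(X_1>\zeta x)\to1/n$ proves \eqref{res1}.

\subsubsection*{$\bullet$ Proof of (\ref{res2})}

By \eqref{pos} with $\zeta=0$, it remains to show that $E_Q(X_1^-)^\beta=o(m(x))$. For $s,x>0$, the inequalities $X_1<-s$ and $S_n>x$ force $R>s\vee x$. Hence \eqref{comp}, independence and \eqref{OS} give
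\[
Q(X_1<-s)\leq C\,F(-s)\,\frac{\oF(s\vee x)}{\oF(x)}.
\]
By \eqref{m}, for every $c>0$,
\[
E_Q(X_1^-)^\beta\leq c^\beta+\int_c^\infty\beta s^{\beta-1}Q(X_1<-s)\,\dd s\leq c^\beta+C\,F(-c)\,m(x).
\]
Divide by $m(x)$, let $x\to\infty$, and then let $c\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Parts (i) and (iii), and the sufficiency in (ii), follow from Theorem \ref{thm1}, \eqref{incl} and Lemma \ref{lem4}.

For the necessity in (ii), suppose that one relation in \eqref{light} holds, even if only along $y=x$. Then $E_Q(X_1^+)^\beta<\infty$ for large $x=y$, so $E(X^+)^\beta<\infty$ by Lemma \ref{lem3}. Theorem \ref{thm1} now gives $m(x)\sim x^\beta$. For $u>1$, \eqref{m} yields
\[
(u^\beta-1)\frac{\oF(ux)}{\oF(x)}\leq\frac{m(x)}{x^\beta}-1\to0,
\]
and so $F\in\mathscr{R}_{-\infty}$. \hfill$\blacksquare$

\begin{re}\label{re:zero}
Chen et al.\ (2025) display \eqref{rho} for $\zeta=0$ as well, but their proofs work with \eqref{rho0}. The two expressions agree if $F(0)=0$. Otherwise, keeping the condition $X_k>0$ can change the constant. For example, if $n=2$ and $\theta=0$, then
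\[
Q(X_1\leq0)=\frac{\int_{(-\infty,0]}\oF(x-t)\,F(\dd t)}{\overline{F^{*2}}(x)}
\to q:=\frac{E[e^{\gamma X}\mathbf{1}(X\leq0)]}{2Ee^{\gamma X}},
\]
which is positive when $F(0)>0$. By \eqref{pos}, $E_Q(X_1^\beta\mid X_1>0)\sim m(x)/(2(1-q))$. Thus (A) and (B) must be read with \eqref{rho0}.
\end{re}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Acharya, V.V., Pedersen, L.H., Philippon, T., Richardson, M. (2017). Measuring systemic risk. \emph{Review of Financial Studies} 30, 2--47.

Armend\'ariz, I., Loulakis, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. \emph{Stochastic Processes and their Applications} 121, 1138--1147.

Beck, S., Blath, J., Scheutzow, M. (2015). A new class of large claim size distributions: Definition, properties, and ruin theory. \emph{Bernoulli} 21, 2457--2483.

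Chen, Z., Wang, B., Cheng, D. (2025). Asymptotics of higher-order conditional tail moments for convolution-equivalently distributed losses. arXiv:2504.15557.

Embrechts, P., Kl\"uppelberg, C., Mikosch, T. (1997). \emph{Modelling Extremal Events for Insurance and Finance}. Springer, Berlin.

Foss, S., Korshunov, D. (2007). Lower limits and equivalences for convolution tails. \emph{Annals of Probability} 35, 366--383.

Ji, L., Tan, K.S., Yang, F. (2021). Tail dependence and heavy tailedness in extreme risks. \emph{Insurance: Mathematics and Economics} 99, 282--293.

Kl\"uppelberg, C. (1990). Asymptotic ordering of distribution functions and convolution semigroups. \emph{Semigroup Forum} 40, 77--92.

Li, J. (2023). Asymptotic results on tail moment and tail central moment for dependent risks. \emph{Advances in Applied Probability} 55, 1116--1143.

Li, J., Tang, Q. (2015). Interplay of insurance and financial risks in a discrete-time model with strongly regular variation. \emph{Bernoulli} 21, 1800--1823.

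Pakes, A.G. (2004). Convolution equivalence and infinite divisibility. \emph{Journal of Applied Probability} 41, 407--424.

Tang, Q., Yuan, Z. (2014). Randomly weighted sums of subexponential random variables with application to capital allocation. \emph{Extremes} 17, 467--493.

Wang, B., Li, J. (2024). Asymptotic results on tail moment for light-tailed risks. \emph{Insurance: Mathematics and Economics} 114, 43--55.

\endgroup

\end{document}
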